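# A SHARP TOLERANCE THRESHOLD FOR THE PENALTY PARAMETER IN THE CONN–GOULD–TOINT AUGMENTED LAGRANGIAN ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian algorithm of Conn, Gould, and Toint keeps its penalty parameter away from zero when the iterates converge to a nondegenerate Kuhn–Tucker point. The limits of this property are examined. With the suggested parameters and an unpreconditioned truncated conjugate gradient inner solver, in exact arithmetic, the penalty parameter tends to zero from every rational starting point on a polynomial problem in two variables. This happens although the constraint is regular, the iterates converge to the unique solution, and the Lagrangian has a global saddle point. The cause is the ratio of the exponents $\beta_\omega$ and $\beta_\eta$ that govern the stationarity and feasibility tolerances. Within a parameter range containing the suggested values, the property extends to all bounded runs on regular convex problems, or on regular analytic problems satisfying a local saddle point condition, if and only if $\beta_\omega\ge2\beta_\eta$. For normalized strongly convex problems with linear equality constraints and condition number $\kappa$, the suggested values give a worst-case penalty parameter of exact order $\kappa^{-5/12}$. If $\beta_\omega<\frac32\beta_\eta$, no matrix-free inner solver with a standard dimension-free work bound keeps it away from zero independently of the dimension.

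**Key words.** constrained optimization, augmented Lagrangian, penalty parameter, inexact minimization, lower bounds

**AMS(MOS) subject classifications.** 65K05, 90C30

## 1. Introduction.

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\qquad x\in B=\{x\in R^n\mid l\le x\le u\},\tag{1.1}$$

where $c$ has $m$ components and the bounds may be infinite. Conn, Gould, and Toint (1991), hereafter CGT, solve it through a sequence of approximate minimizations over $B$ of

$$\Phi(x,\lambda,\mu)=f(x)+\lambda^Tc(x)+\frac1{2\mu}\|c(x)\|^2.\tag{1.2}$$

A minimization ends when the projected gradient is below a tolerance $\omega$. If the constraint violation is then below a second tolerance $\eta$, the multipliers are updated and the two tolerances are multiplied by $\mu^{\beta_\omega}$ and $\mu^{\beta_\eta}$, respectively. Otherwise the penalty parameter $\mu$ is reduced. The suggested exponents are $\beta_\omega=1$ and $\beta_\eta=0.9$. They reappear in the textbook account of the LANCELOT package by Nocedal and Wright (2006, Chap. 17).

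The method has two attractions for large problems. Its subproblems may be solved crudely, by truncated conjugate gradients for instance, and $\mu$ stays away from zero, which limits their ill-conditioning. CGT prove the second property when the iterates have a single limit at which certain Kuhn–Tucker matrices are nonsingular. Their § 6 shows, by selecting iterates alternately near two Kuhn–Tucker points, that the first hypothesis cannot simply be omitted. We ask how far the second can be relaxed, and how the bound on $\mu$ depends on the problem when it holds.

Later work has weakened the hypotheses for related methods. Birgin, Fernández, and Martínez (2012) bound the penalty parameter under weaker regularity conditions. Fernández and Solodov (2012) obtain local linear convergence under second-order sufficiency alone. Izmailov, Kurennoy, and Solodov (2015) need only a noncritical multiplier when the constraints are equations. These hypotheses all give a Lipschitz error bound for the primal and dual variables together, and an inner tolerance slightly smaller than the outer residual then suffices.

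For convex problems, a growth condition on the dual function is enough for linear convergence of the multipliers; see Rockafellar (1976), Luque (1984), and Cui, Sun, and Toh (2019). These authors bound the error in the subproblem's *value* by the square of the change in the multipliers, and the criterion of Eckstein and Silva (2013) contains a similar term. That a squared tolerance suffices in the convex case is thus an established idea, on which § 4 draws. We know of no earlier result showing that the square is necessary for a bounded penalty parameter, or measuring the loss when it is not used.

We prove three lower bounds and a converse, all under the parameter restrictions of § 3.

(i) On the problem

$$\text{minimize }\tfrac12z^2\quad\text{subject to}\quad (y^3+y-1)^4-z=0,\tag{1.3}$$

with the suggested parameters, $\mu$ tends to zero from every rational starting point. The inner iterates are not chosen by an adversary. They are produced, in exact arithmetic, by the warm-started, unpreconditioned trust-region method of Toint (1981) and Steihaug (1983), with rational radii and a usual truncation rule. Exact minimization from $|\lambda^{(0)}|\le1$ would never reduce $\mu$.

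(ii) Similar examples exist whenever $\beta_\omega<2\beta_\eta$. If $\beta_\omega\ge2\beta_\eta$, the global convergence assumptions of CGT alone keep $\mu$ away from zero on convex problems. For analytic problems it is enough to add a local saddle point condition.

(iii) On normalized strongly convex problems with linear equality constraints and condition number $\kappa$, the smallest $\mu$ that the algorithm permits has exact order $\kappa^{-5/12}$ for the suggested parameters. It has a lower bound independent of $\kappa$ if $\beta_\omega\ge2\beta_\eta$.

(iv) If $\beta_\omega<\frac32\beta_\eta$, there is a family of convex quadratic programs on which the number of reductions of $\mu$ grows without bound with the dimension. This holds for *every* matrix-free inner solver that obeys the usual work estimate for descent methods.

Sections 2 and 3 fix the notation and the algorithm. The converse is proved in § 4 and the example is analysed in § 5. Conditioning and dimension are treated in §§ 6 and 7, and § 8 discusses other stopping rules and the scope of the results.

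## 2. Notation.

Norms are Euclidean and gradients are taken with respect to $x$. We write $A(x)$ for the Jacobian of $c$, and put $L(x,\lambda)=f(x)+\lambda^Tc(x)$ and $\bar\lambda=\lambda+c(x)/\mu$. Then

$$\nabla\Phi(x,\lambda,\mu)=\nabla L(x,\bar\lambda),\qquad \Phi(x,\lambda,\mu)=f(x)+\tfrac12\mu\|\bar\lambda\|^2-\tfrac12\mu\|\lambda\|^2.\tag{2.1}$$

The projection onto $B$ is $P[\cdot]$, and $P(x,v)=x-P[x-v]$. A superscript $(k)$ marks a quantity at outer iteration $k$. Given a point $x^*$, a hat selects the components or columns belonging to variables that lie strictly between their bounds at $x^*$.

We call (1.1) *convex* if $f$ is convex and each $c_i$ is either affine or the sum of a convex function and a slack variable. A slack variable ranges over $[0,\infty)$ and appears nowhere else in the problem.

## 3. Statement of the algorithm.

We study Algorithm 1 of CGT with unit constraint scalings. As in their suggested settings, the leading constants of both tolerances are one and $\mu_0$ does not exceed their constant $\gamma_1<1$. The final stopping test is omitted, so that runs are infinite. We group the iterations into *stages* on which $\mu$ is constant.

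ALGORITHM 1.

**Step 0.** Choose $\lambda=\lambda^{(0)}$, constants $\mu_0,\tau\in(0,1)$, and positive exponents $\alpha_\omega,\beta_\omega,\alpha_\eta,\beta_\eta$. Set $i=j=0$.

**Step 1 [Iteration $j$ of stage $i$].** Put

$$\mu=\mu_i=\tau^i\mu_0,\qquad \omega_{[j]}=\mu^{\alpha_\omega+j\beta_\omega},\qquad\eta_{[j]}=\mu^{\alpha_\eta+j\beta_\eta},\tag{3.1}$$

and compute $x\in B$ with

$$\|P(x,\nabla\Phi(x,\lambda,\mu))\|\le\omega_{[j]}.\tag{3.2}$$

**Step 2 [Success].** If $\|c(x)\|\le\eta_{[j]}$, replace $\lambda$ by $\bar\lambda$ and $j$ by $j+1$, and return to Step 1.

**Step 3 [Failure].** Otherwise keep $\lambda$, replace $i$ by $i+1$, set $j=0$, and return to Step 1.

Thus either $\mu^{(k)}\to0$ or some stage never ends. Throughout the paper we assume

$$\alpha_\eta<\min(1,\alpha_\omega),\qquad\beta_\eta<\min(1,\beta_\omega),\qquad\alpha_\eta+\beta_\eta<1+\tfrac12\alpha_\omega.\tag{3.3}$$

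The first two inequalities are conditions (5.35) and (5.36) of CGT. All three hold for the *suggested parameters*

$$\alpha_\omega=\beta_\omega=1,\qquad\alpha_\eta=\mu_0=0.1,\qquad\beta_\eta=0.9,\qquad\tau=0.01.\tag{3.4}$$

We define

$$a_j=1+\tfrac12(\alpha_\omega+j\beta_\omega)-\alpha_\eta-(j+1)\beta_\eta,\qquad b_j=a_j+\tfrac12(\alpha_\omega+j\beta_\omega),\tag{3.5}$$

so that

$$\mu\,\omega_{[j]}^{1/2}/\eta_{[j+1]}=\mu^{a_j},\qquad \mu\,\omega_{[j]}/\eta_{[j+1]}=\mu^{b_j}.\tag{3.6}$$

By (3.3), $a_0>0$ and the $b_j$ are positive and increasing. If $\beta_\omega\ge2\beta_\eta$, then $a_j\ge a_0$ for all $j$. Otherwise $a_j$ decreases to $-\infty$.

## 4. Conditions that keep the penalty parameter away from zero.

The global convergence theory of CGT rests on three assumptions.

(AS1) $f$ and $c$ are of class $C^2$ on $B$.

(AS2) The sequence $\{x^{(k)}\}$ is bounded.

(AS3) $\hat A(x^*)$ has rank $m$ at each limit point $x^*$ of this sequence.

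Under them, every limit point $x^*$ is a Kuhn–Tucker point with a unique multiplier $\lambda^*$, and $\bar\lambda^{(k)}\to\lambda^*$ along any subsequence on which $x^{(k)}\to x^*$ (CGT, Theorem 4.4 and § 8).

We begin with a criterion for a stage to be the last.

LEMMA 4.1. *Let $1\ge e_0\ge e_1\ge\cdots\ge0$. Suppose that a stage starts with $\|\lambda-\lambda^*\|\le C$, and that its $j$th iteration, if reached, satisfies*

$$\|\bar\lambda-\lambda^*\|\le C(\|c(x)\|+e_j).\tag{4.1}$$

*Then the stage never ends, provided that*

$$8C\max\left(\mu^{1-\alpha_\eta},\ \mu^{1-\beta_\eta},\ \sup_j\,\mu e_j/\eta_{[j+1]}\right)\le1.\tag{4.2}$$

*Proof.* Since $c(x)=\mu(\bar\lambda-\lambda)$ and $C\mu\le\frac12$, inequality (4.1) gives

$$\|c(x)\|\le2\mu(Ce_j+\|\lambda-\lambda^*\|)$$

at iteration $j$. For $j=0$ this is at most $4C\mu\le\eta_{[0]}$. If iteration $j$ succeeds, the next multiplier is within $C(\eta_{[j]}+e_j)$ of $\lambda^*$. The next violation is therefore at most $2C\mu\eta_{[j]}+4C\mu e_j\le\eta_{[j+1]}$. □

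In place of nonsingularity we use a saddle point condition on a Kuhn–Tucker pair $(x^*,\lambda^*)$.

(SP) For some $\bar\mu>0$, $x^*$ is a local minimizer of $\Phi(\cdot,\lambda^*,\bar\mu)$ over $B$.

The minimizer need not be strict. The analytic case of the next lemma adapts the argument behind the inequality of Bochnak and Łojasiewicz (1971). It uses the curve selection lemma: a point in the closure of a semianalytic set is the value at $t=0$ of an analytic arc that lies in the set for small $t>0$ (Łojasiewicz (1965)).

LEMMA 4.2. *Suppose that* (AS1) *holds, that $(x^*,\lambda^*)$ is a Kuhn–Tucker pair satisfying* (SP), *and that $\hat A(x^*)$ has rank $m$. Suppose also that the problem is convex, or that $f$ and $c$ are analytic near $x^*$. Then there is a constant $C$ such that*

$$\|\lambda-\lambda^*\|\le C\left(\|c(x)\|+\|P(x,\nabla L(x,\lambda))\|^{1/2}\right)\tag{4.3}$$

*for all $(x,\lambda)\in B\times R^m$ near $(x^*,\lambda^*)$.*

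*Proof.* Put $d=\|\lambda-\lambda^*\|$, $y=P[x-\nabla L(x,\lambda)]$, and $\omega=\|x-y\|$. By continuity, $\omega\le1$ and $y$ is near $x^*$. The vector

$$\rho=\nabla L(y,\lambda)-\nabla L(x,\lambda)+x-y$$

is $O(\omega)$, and $\rho-\nabla L(y,\lambda)$ is normal to $B$ at $y$. Hence $\rho$ and $\nabla L(y,\lambda)$ agree in the components where $y$ is off its bounds, and

$$\nabla L(y,\lambda)^T(y-x^*)\le\rho^T(y-x^*)=O(\omega).\tag{4.4}$$

We first show that

$$\ell(y)\equiv L(y,\lambda^*)-f(x^*)\le O(\omega+d\|c(y)\|).\tag{4.5}$$

Suppose that the problem is convex. If $c_i$ contains a slack variable, the corresponding component of $x-y$ shows that $\lambda_i\ge-\omega$. The curvature of $L(\cdot,\lambda)$ on the segment from $y$ to $x^*$ is thus at least $-O(\omega)$. With (4.4), this gives $f(x^*)=L(x^*,\lambda)\ge L(y,\lambda)-O(\omega)$, and (4.5) follows.

Suppose instead that the functions are analytic. Let $F$ be one of the finitely many relatively open faces of $B$, and let $I$ index the variables that are free on $F$. It suffices to prove that

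$$\ell(y)\le2\left(\|\nabla_IL(y,\lambda)\|^2\|y-x^*\|^2+\|\lambda-\lambda^*\|^2\|c(y)\|^2\right)^{1/2}\tag{4.6}$$

for all $(y,\lambda)\in F\times R^m$ near $(x^*,\lambda^*)$. The pairs violating (4.6) form a semianalytic set. If they accumulate at $(x^*,\lambda^*)$, there is an analytic arc $(y(t),\lambda(t))$ of such pairs issuing from that point. Along it,

$$\frac{d}{dt}\ell(y)=\nabla_IL(y,\lambda)^T\frac{dy_I}{dt}-(\lambda-\lambda^*)^T\frac{d}{dt}c(y).$$

If $v$ and $w$ are analytic vector functions with $w(0)=0$, a comparison of leading Taylor terms gives $\int_0^t\|v\|\,\|w'\|\le(1+o(1))\|v(t)\|\,\|w(t)\|$. As $\ell(x^*)=0$, we obtain

$$\ell(y)\le(1+o(1))\left(\|\nabla_IL(y,\lambda)\|\,\|y-x^*\|+\|\lambda-\lambda^*\|\,\|c(y)\|\right).$$

This implies (4.6) for small $t$, a contradiction. So (4.5) holds in both cases.

By (SP), the function $\Psi=\ell+\|c\|^2/(2\bar\mu)$ is nonnegative on $B$ near $x^*$, and $\hat\nabla\Psi(x^*)=0$. Let $M>0$ be a local Lipschitz constant for $\nabla\Psi$. The step $-\hat\nabla\Psi(y)/M$ from $y$ in the hatted variables remains in the region where $\Psi\ge0$, and so $\|\hat\nabla\Psi(y)\|^2\le2M\Psi(y)$. Moreover,

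$$\hat A(y)^T(\lambda-\lambda^*-c(y)/\bar\mu)=\hat\rho-\hat\nabla\Psi(y).$$

The rank condition and (4.5) now yield

$$d=O\left(\omega^{1/2}+\|c(y)\|+(d\|c(y)\|)^{1/2}\right).$$

Hence $d=O(\omega^{1/2}+\|c(y)\|)$. Since $c(y)=c(x)+O(\omega)$, this is (4.3). □

THEOREM 4.3. *Suppose that $\beta_\omega\ge2\beta_\eta$, that* (AS1)–(AS3) *hold, and that either*

(a) *the problem is convex, or*

(b) *$f$ and $c$ are analytic, and all limit points have the same multiplier $\lambda^*$ and satisfy* (SP).

*Then $\mu^{(k)}$ is bounded away from zero.*

*Proof.* In case (a), Kuhn–Tucker pairs are saddle points of $L$, so (SP) holds and a multiplier at one solution is a multiplier at every solution. By uniqueness, the limit points share one $\lambda^*$ in this case too.

It follows that $\bar\lambda^{(k)}\to\lambda^*$ and that $\{\lambda^{(k)}\}$ is bounded. Cover the compact set of limit pairs by finitely many of the neighbourhoods in Lemma 4.2. Then (4.1) holds for all large $k$, with a single $C$ and with $e_j=\omega_{[j]}^{1/2}$. We enlarge $C$ to bound $\|\lambda^{(k)}-\lambda^*\|$ as well. By (3.6), $\mu e_j/\eta_{[j+1]}\le\mu^{a_0}$. If $\mu^{(k)}$ tended to zero, a sufficiently late stage would satisfy (4.2) and would never end, which is a contradiction. □

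Condition (SP) cannot be avoided if the inner solver really minimizes. Suppose that $x^{(k)}\to x^*$, that each $x^{(k)}$ minimizes $\Phi^{(k)}$ over a fixed neighbourhood of $x^*$ in $B$, and that $\mu^{(k)}$ is eventually constant. Under (AS1)–(AS3) we have $\lambda^{(k)}\to\lambda^*$, and (SP) follows in the limit.

## 5. An example.

Let $p\ge2$ be an integer. We take $x=(y,z)\in R^2$, with no bounds, and consider

$$\text{minimize }\tfrac12z^2\quad\text{subject to}\quad r(y)-z=0,\qquad r(y)=(y^3+y-1)^p.\tag{5.1}$$

The cubic has derivative at least one and a single real root $y^*$. Hence

$$|y-y^*|\le|r(y)|^{1/p},\qquad|r'(y)|\ge|r(y)|^{1-1/p}.\tag{5.2}$$

The constraint gradient never vanishes. The only Kuhn–Tucker point is $x^*=(y^*,0)$, with $\lambda^*=0$. It minimizes both $L(\cdot,0)$ and $\Phi(\cdot,0,\mu)$ globally, for every $\mu$. The gradient and Hessian of $\Phi$ are

$$g=\begin{pmatrix}g_y\\g_z\end{pmatrix}=\begin{pmatrix}r'\bar\lambda\\z-\bar\lambda\end{pmatrix},\qquad H=\begin{pmatrix}r''\bar\lambda+r'^2/\mu&-r'/\mu\\-r'/\mu&1+1/\mu\end{pmatrix},\tag{5.3}$$

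and the definition of $\bar\lambda$ gives

$$(1+\mu)\bar\lambda=\mu\lambda+r(y)-g_z.\tag{5.4}$$

Exact minimization has no difficulty here. A global minimizer of $\Phi$ has $g_z=0$ and minimizes $|\mu\lambda+r(y)|$, so that $r(y)$ is either $-\mu\lambda$ or $0$. In both cases $|\bar\lambda|\le\mu|\lambda|$ and $|c|\le\mu|\lambda|$. If $|\lambda^{(0)}|\le1$, the $j$th violation is at most $\mu_0^{j+1}\le\eta_{[j]}$, and the first stage never ends.

We now describe a class of inexact solvers. Fix $\xi\in(0,1)$, $\nu\ge0$, and $\gamma>0$. Truncated Newton methods commonly stop the conjugate gradient iteration when its residual is at most

$$\min(\xi,\|g\|^\nu)\,\|g\|.\tag{5.5}$$

The choice $\nu=0$ is a constant relative tolerance, and $\nu=\frac12$ is a usual choice for superlinear convergence (Nocedal and Wright (2006, Chap. 7)). We require the following.

(IS1) The solver starts from the previous outer iterate, never increases $\Phi$, and stops, after finitely many steps, at its first iterate satisfying (3.2).

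(IS2) Suppose that $g^THg>0$, and that $\|g-t_CHg\|$ does not exceed (5.5), where $t_C=\|g\|^2/g^THg$. Then the step taken is $-tg$ for some $t\in(0,t_C]$, and it decreases $\Phi$ by at least $\gamma t\|g\|^2$.

All other descent steps are unrestricted. The unpreconditioned Steihaug–Toint method, with a Euclidean trust region and a positive acceptance threshold, belongs to this class. Under the premise of (IS2), its trial step for radius $\Delta$ has $t=\min(t_C,\Delta/\|g\|)$ and predicted decrease at least $\frac12t\|g\|^2$. It reaches (3.2) in finitely many steps because, by (2.1), the level sets of $\Phi$ are compact (Steihaug (1983)).

The idea of the next lemma is as follows. If feasibility improves at the required rate, then $g_y$ is far below the inner tolerance. The solver works almost entirely on $z$, and $y$ cannot move far enough to sustain that rate. We allow general tolerances in the statement for use in § 8.

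LEMMA 5.1. *Let $q>0$ satisfy $(1+\nu)q<2-1/p$. Consider iterates for* (5.1) *such that, for all large $k$, the penalty parameter is fixed, $\lambda^{(k+1)}=\bar\lambda^{(k)}$, and $x^{(k)}$ is computed to a tolerance $\omega^{(k)}$ by a solver satisfying* (IS1) *and* (IS2). *Suppose that there are positive numbers $\varepsilon_k$, $K$, and $\theta<1$ such that, for all large $k$,*

$$\varepsilon_{k+1}\le\theta\varepsilon_k,\qquad|c(x^{(k-1)})|+\|\nabla L(x^{(k-1)},\lambda^{(k)})\|\le K\varepsilon_k,\qquad\omega^{(k)}\ge\varepsilon_k^q/K.\tag{5.6}$$

*Then $y^{(k)}=y^*$ for all large $k$.*

*Proof.* Implied constants may depend on $\mu$, but not on $k$ or on the inner iterate. We write $\varepsilon=\varepsilon_k$.

By (5.6), $\lambda^{(k+1)}-\lambda^{(k)}=O(\varepsilon)$. So $\lambda^{(k)}$ has a limit $\lambda^\infty$, and $\lambda^{(k)}-\lambda^\infty=O(\varepsilon)$. Also by (5.6), both $z^{(k)}$ and $r(y^{(k)})$ tend to $\lambda^\infty$, while $r'(y^{(k)})\lambda^{(k+1)}\to0$. Thus (5.2) forces $\lambda^\infty=0$.

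It follows that $\lambda^{(k)}$, $z$, and $\bar\lambda$ are $O(\varepsilon)$ at the start of the $k$th minimization. By (2.1), $\Phi$ differs by a constant from $\frac12(z^2+\mu\bar\lambda^2)$. The total decrease in this minimization is therefore $O(\varepsilon^2)$. At each of its iterates, $z$, $\bar\lambda$, and $r(y)=z+\mu(\bar\lambda-\lambda^{(k)})$ are all $O(\varepsilon)$.

Put $w=y-y^*$. Then $w=O(\varepsilon^{1/p})$ by (5.2), while $r'=O(|w|^{p-1})$ and $r''=O(|w|^{p-2})$. With $h=1+1/\mu$, (5.3) gives

$$|g_y|=O(|w|\varepsilon^{2-2/p})=O(\varepsilon^{2-1/p}),\qquad\|g\|=O(\varepsilon),\qquad\|H-\operatorname{diag}(0,h)\|=O(\varepsilon^{1-1/p}).\tag{5.7}$$

Consequently $Hg=hg+e$, where $\|e\|=O(\varepsilon^{2-1/p})$.

A step is taken only if $\|g\|>\omega^{(k)}\ge\varepsilon^q/K$. Our assumption on $q$ then gives $\|e\|=o(\|g\|^{1+\nu})$, uniformly as $k\to\infty$. For large $k$ we deduce that $g^THg>0$, that $ht_C=1+O(\|e\|/\|g\|)$, and that

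$$g-t_CHg=(1-ht_C)g-t_Ce=O(\|e\|)=o(\|g\|^{1+\nu}).$$

Hence the premise of (IS2) holds at every step, and $t\le t_C\le1$. Each step decreases $\Phi$ by at least $\gamma t\varepsilon^{2q}/K^2$. Summing over the $k$th minimization, we find that

$$\sum t=O(\varepsilon^{2-2q}).\tag{5.8}$$

By (5.7), each step multiplies $w$ by a factor $1-\zeta$, where $|\zeta|=O(t\varepsilon^{2-2/p})$. In particular $|\zeta|\le\frac12$ for large $k$. By (5.8), the sum of the $|\zeta|$ over the $k$th minimization is $O(\varepsilon_k^{2(2-1/p-q)})$. The exponent is positive, so these sums are summable over $k$.

The product of all the factors from any sufficiently large $k$ onwards therefore has a nonzero limit. As $w\to0$, it must already be zero at that $k$. □

THEOREM 5.2. *Suppose that*

$$(1+\nu)\beta_\omega<(2-1/p)\beta_\eta,\tag{5.9}$$

*and apply Algorithm* 1 *to* (5.1), *from any starting point and multiplier, with an inner solver satisfying* (IS1) *and* (IS2). *Then $(x^{(k)},\bar\lambda^{(k)})\to(x^*,0)$. Moreover, either $\mu^{(k)}\to0$ or $y^{(k)}$ equals $y^*$ exactly for all large $k$.*

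*Proof.* Let $M=\max(1,|\lambda^{(0)}|)$, and consider an outer iterate computed with $|\lambda|\le2M$. It has $\|g\|\le1$. If $|r(y)|\ge1$, then (5.2) and (5.3) give $|\bar\lambda|\le1$. Otherwise (5.4) gives $|\bar\lambda|\le2M$. By induction, $\lambda^{(k)}$ and $\bar\lambda^{(k)}$ are bounded. So are $z=\bar\lambda+g_z$, $r(y)=z+\mu(\bar\lambda-\lambda)$, and $y$. Thus (AS1)–(AS3) hold, and the iterates converge to the only Kuhn–Tucker point.

Suppose that some stage never ends, and put $q=\beta_\omega/\beta_\eta>1$. In that stage $\omega^{(k)}$ is a constant multiple of $(\eta^{(k)})^q$, and

$$|c(x^{(k-1)})|+\|\nabla L(x^{(k-1)},\lambda^{(k)})\|\le\eta^{(k-1)}+\omega^{(k-1)}=O(\eta^{(k)}).$$

Lemma 5.1 applies with $\varepsilon_k=\eta^{(k)}$. □

The cubic was chosen to exclude the second alternative.

THEOREM 5.3. *Suppose that* (5.9) *holds. Let the inner solver be the warm-started, unpreconditioned Steihaug–Toint method with truncation rule* (5.5), *stopped as soon as* (3.2) *holds. Suppose that the starting point, $\lambda^{(0)}$, $\mu_0$, $\tau$, and the trust-region radii are rational. Then, in exact arithmetic, the iterates converge to the solution of* (5.1) *and $\mu^{(k)}\to0$. In particular, this occurs on problem* (1.3) *with the suggested parameters and any $\nu\in[0,\frac12]$.*

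*Proof.* Tolerances and acceptance thresholds enter the computation only through comparisons. The iterates themselves are obtained from rational numbers by arithmetic operations and by the square roots needed to locate the trust-region boundary. Each $y^{(k)}$ therefore lies in a field whose degree over the rationals is a power of two. The polynomial $y^3+y-1$ has no rational root, so $y^*$ has degree three and lies in no such field. Theorem 5.2 gives the conclusion. For the last assertion, (5.9) holds because $1.5<1.75\times0.9$. □

COROLLARY 5.4. *Each of the cases* (a) *and* (b) *of Theorem* 4.3 *becomes false for every choice of parameters satisfying* (3.3) *and $\beta_\omega<2\beta_\eta$.*

*Proof.* Choose an even $p$ with $q=\beta_\omega/\beta_\eta<2-1/p$, and consider the convex polynomial problem

$$\text{minimize }\tfrac12z^2\quad\text{subject to}\quad y^p-z+s=0,\qquad s\ge0.$$

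Its only Kuhn–Tucker point is the origin, with multiplier zero, and it falls under both (a) and (b). Start with $\lambda^{(0)}\ge0$. At each iteration take $s=0$ and $z=(\mu\lambda+y^p)/(1+\mu)$, with $y>0$ determined by $py^{p-1}z=\omega^{(k)}$. Then $\bar\lambda=z>0$ and (3.2) holds with equality. The first paragraph of the proof of Theorem 5.2 applies with $r(y)=y^p$, so (AS1)–(AS3) hold and $\bar\lambda^{(k)}\to0$.

If a stage never ended, summing the multiplier changes would give $\lambda^{(k)}=O(\eta^{(k)})$. Then $z$ and $y^p$ would be $O(\eta^{(k)})$, whence $\omega^{(k)}=O((\eta^{(k)})^{2-1/p})$. This contradicts $q<2-1/p$. □

For rational $\mu_0$ and $\tau$, Theorem 5.3 with $\nu=0$ and large $p$ shows more. The constant 2 in Theorem 4.3(b) cannot be lowered even if the inner solver is required to be the Steihaug–Toint method with a constant relative tolerance.

## 6. Dependence on the condition number.

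The problems of § 5 are degenerate. We now measure the same effect on nondegenerate ones. For $\kappa\ge1$, consider all problems without bounds, of any dimension, with $f\in C^2$ and

$$\kappa^{-1}I\preceq\nabla^2f(x)\preceq I,\qquad c(x)=Ax-b,\qquad AA^T\succeq I.\tag{6.1}$$

Consider also all runs of Algorithm 1 on them for which

$$\|\lambda^{(0)}-\lambda^*\|\le1\quad\text{and}\quad\|x^{(k)}-x^*\|\le1\ \text{ for all }k.\tag{6.2}$$

Any point satisfying (3.2) is allowed in Step 1, as in the theory of CGT. Let $\mu_*(\kappa)$ be the infimum of the penalty parameters that occur in these runs.

THEOREM 6.1. (i) *If $\beta_\omega\ge2\beta_\eta$, then $\inf_\kappa\mu_*(\kappa)>0$.*

(ii) *Suppose that $\beta_\omega<2\beta_\eta$ and that no $a_j$ is zero. Let $J$ be the least index with $a_J<0$. Then there are positive constants $C_1$ and $C_2$, depending only on the parameters of the algorithm, such that for all large $\kappa$*

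$$C_1\kappa^{-1/(2b_J)}\le\mu_*(\kappa)\le C_2\kappa^{-1/(2b_J)}.\tag{6.3}$$

*The second inequality is realized by quadratic programs. For the suggested parameters, the exponent is $-5/12$.*

*Proof.* We first bound $\mu$ from below. At an iterate with tolerance $\omega$, put

$$d=\|\bar\lambda-\lambda^*\|,\qquad v=\nabla f(x)-\nabla f(x^*),\qquad Q=v^T(x-x^*).$$

By (6.1), $\|v\|^2\le Q\le\|x-x^*\|^2\le\kappa Q$. Since $\nabla\Phi=v+A^T(\bar\lambda-\lambda^*)$, we have

$$d\le\omega+Q^{1/2}\le2,\qquad Q\le\omega\|x-x^*\|+d\|c(x)\|.$$

The term $\omega\|x-x^*\|$ is at most $\omega$, and also at most $\frac12(Q+\kappa\omega^2)$. Thus $Q\le e^2+2d\|c(x)\|$, where $e=\min(\omega^{1/2},\kappa^{1/2}\omega)\ge\omega$. It follows that $d\le2e+\frac12d+\|c(x)\|$.

Lemma 4.1 therefore applies to every stage, with $C=4$ and with

$$\mu e_j/\eta_{[j+1]}=\min(\mu^{a_j},\kappa^{1/2}\mu^{b_j}).\tag{6.4}$$

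In case (i), this is at most $\mu^{a_0}$, so (4.2) holds below a value of $\mu$ that is independent of $\kappa$. In case (ii), it is at most $\mu^{a_{J-1}}$ for $j<J$, where $a_{J-1}>0$, and at most $\kappa^{1/2}\mu^{b_J}$ for $j\ge J$. For large $\kappa$, (4.2) then holds once $\mu\le(32\kappa^{1/2})^{-1/b_J}$. Each reduction multiplies $\mu$ by $\tau$, so (i) and the first inequality of (6.3) follow.

For the second inequality, we use blocks with two variables $(w,z)$, the constraint $z=0$, and the objective

$$\tfrac14(z^2+2\delta wz+2\delta^2w^2),\qquad 2\kappa^{-1/2}\le\delta\le\tfrac12.$$

The Hessian has trace at most one and determinant $\delta^2/4$, so its eigenvalues lie in $[\kappa^{-1},1]$. The solution and its multiplier are zero. With multiplier estimate $\lambda$, the exact minimizer of the block's augmented Lagrangian satisfies

$$z=-\frac{4\mu\lambda}{4+\mu},\qquad w=-\frac z{2\delta},\qquad\bar\lambda=\frac{\mu\lambda}{4+\mu}.\tag{6.5}$$

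When $\lambda=0$, the point with a given $w>0$ and

$$z=-\frac{\mu\delta w}{2+\mu}\tag{6.6}$$

has gradient norm at most $\delta^2w$, and $\bar\lambda=-\delta w/(2+\mu)$. If this multiplier is accepted and (6.5) is used next, the resulting violation exceeds $\mu\delta w/4$.

Let $\theta\in(0,1)$ be a small constant, to be fixed below. For each stage $i$, let $j_i$ be the least $j$ with $\mu_i^{a_j}\ge8/\theta$. Then $j_i=J$ for all but finitely many $i$. Hence, for large $\kappa$, we have

$$\kappa^{1/2}\mu_i^{b_{j_i}}\ge8/\theta\quad\text{whenever}\quad\mu_i\ge\left(8/(\theta\kappa^{1/2})\right)^{1/b_J}.\tag{6.7}$$

Our problem has one block for each of these finitely many stages. Writing $\omega$ for the tolerance at iteration $j_i$ of stage $i$, we set

$$\delta_i=\max(\tfrac12\omega^{1/2},\,2\kappa^{-1/2}),\qquad w_i=\theta\omega/\delta_i^2\le4\theta.$$

Each block starts with multiplier zero. We add one further variable $\tilde z$, with objective $\frac12\tilde z^2$, constraint $\tilde z=0$, and initial multiplier $\frac12$. Its only purpose is to ensure that no iterate solves the problem exactly.

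In the run, everything is minimized exactly, except that block $i$ is placed at the point (6.6), with $w=w_i$, at iteration $j_i$ of stage $i$. This satisfies (3.2). If the stage reaches iteration $j_i+1$, the violation there exceeds

$$\tfrac14\mu_i\delta_iw_i\ge\tfrac18\theta\mu_ie_{j_i}\ge\eta_{[j_i+1]},$$

by (6.4), (6.7), and the choice of $j_i$. So every stage in (6.7) ends, and $\mu$ falls below the required bound.

It remains to check (6.2). The multiplier of any block never exceeds $2\theta$ times its $\delta$ in modulus. During stage $i$, at most $i+1$ blocks are nonzero. By (6.5), those that are minimized exactly have $|w|,|z|\le\theta\mu_i$. Also $|\tilde z|\le\frac12$. Hence

$$\|x-x^*\|^2\le\tfrac14+32\theta^2+2(i+1)\tau^{2i}\theta^2,$$

which is at most one for all $i$ if $\theta$ is small enough, depending only on $\tau$.

Finally, (3.4) gives $a_j=0.5-0.4j$, so that $J=2$ and $b_J=1.2$. □

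## 7. Dependence on the dimension.

The run in § 6 exploits the freedom in Step 1, and § 5 concerns one class of solvers. We now give a lower bound for all matrix-free solvers with a standard work estimate. It uses the chain construction of Nemirovski and Yudin (1983) and Nesterov (2004, § 2.1.2).

Fix $\sigma>\frac12$ and let $x=(y,z)\in R^n\times R^n$. Consider

$$\text{minimize }\tfrac12\|z\|^2\quad\text{subject to}\quad r(y)-z=0,\qquad0\le y_s\le2s^{-\sigma}\quad(1\le s\le n),\tag{7.1}$$

where

$$r_1(y)=1-y_1,\qquad r_s(y)=\left(\frac{s-1}s\right)^\sigma y_{s-1}-y_s\quad(s\ge2).$$

The solution is $y_s^*=s^{-\sigma}$, $z^*=0$, with $\lambda^*=0$. We have $r(y)=G(y^*-y)$ for a nonsingular bidiagonal matrix $G$ with $\|G\|\le2$. No bound is active at the solution, and the second-order sufficiency condition holds. The singular values of the constraint Jacobian lie in $[1,\sqrt5]$. Within the bounds, $\|y-y^*\|\le R$ for a constant $R$ independent of $n$.

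We start from $x=0$ and $\lambda=0$. A *product* means an evaluation of $\nabla\Phi$ or a multiplication of a vector by $\nabla^2\Phi$. Our assumptions on the solver are these.

(MF1) Its vectors are generated from zero by products, linear combinations, diagonal scalings, and projections onto $B$. The coefficients are arbitrary, and vectors may be retained between outer iterations.

(MF2) There is a function $W$, independent of $n$, such that outer iteration $k$ uses at most

$$W(\mu^{(k)})\left(1+|\log\omega^{(k)}|+D^{(k)}/(\omega^{(k)})^2\right)$$

products, where $D^{(k)}=\Phi^{(k)}(x^{(k-1)})-\min_B\Phi^{(k)}$ and $x^{(-1)}=0$.

The function $W$ may grow arbitrarily fast as $\mu\to0$. Condition (MF2) holds for the projected gradient method. More generally, it holds for any warm-started descent method that stops at (3.2) and obtains a fixed fraction of the projected gradient decrease within each bounded number of products.

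THEOREM 7.1. (i) *If $\beta_\omega\ge2\beta_\eta$, the penalty parameters for* (7.1) *have a positive lower bound independent of $n$ and of the inner solver.*

(ii) *Suppose that $q=\beta_\omega/\beta_\eta<\frac32$, and choose $\sigma>\frac12$ with $(2\sigma+1)(q-1)<1$. For each function $W$ and integer $M$ there is an $n_0$ with the following property. If $n\ge n_0$, every run on* (7.1) *that satisfies* (MF1) *and* (MF2) *reduces the penalty parameter at least $M$ times.*

*Proof.* Consider an outer iterate with tolerance $\omega$. Let $y^+$ be the projection of $y+G^T\bar\lambda$ onto the bounds. By (3.2), $\|y^+-y\|\le\omega$ and $\|z-\bar\lambda\|\le\omega$. Hence $\|r(y^+)-\bar\lambda\|\le3\omega+\|c(x)\|$. The projection inequality gives

$$\bar\lambda^Tr(y^+)\le(y^+-y)^T(y^*-y^+)\le R\omega.$$

Thus $\|\bar\lambda\|^2\le R\omega+\|\bar\lambda\|(3\omega+\|c(x)\|)$, and so

$$\|\bar\lambda\|\le(R\omega)^{1/2}+3\omega+\|c(x)\|.\tag{7.2}$$

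Every accepted multiplier therefore has norm at most $R^{1/2}+4$. Part (i) follows from Lemma 4.1 with $e_j=\omega_{[j]}^{1/2}$.

Since $\|c(x)\|\le\mu_0(\|\bar\lambda\|+\|\lambda\|)$, inequality (7.2) also bounds $\bar\lambda$, $c(x)$, and $z$ at all outer iterates, uniformly in $n$. By (2.1),

$$D^{(k)}\le\tfrac12\|z^{(k-1)}\|^2+\tfrac12\mu^{(k)}\left\|\lambda^{(k)}+c(x^{(k-1)})/\mu^{(k)}\right\|^2.\tag{7.3}$$

In particular, $D^{(k)}$ is bounded in terms of $\mu^{(k)}$, independently of $n$.

Define the *work* to be the number of products plus the number of outer iterations. As $G$ is bidiagonal, a product or a multiplier update increases by at most one the largest index at which a $y$-, $z$-, or $\lambda$-component has been nonzero. After work at most $N<n$, we therefore have $y_{N+1}=0$. Telescoping gives $\sum_{s=1}^{N+1}s^\sigma r_s(y)=1$, and the Cauchy–Schwarz inequality yields

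$$\|r(y)\|\ge(N+1)^{-\sigma-1/2}.\tag{7.4}$$

We prove by induction that there are $n_i$ and $N_i$ such that, for $n\ge n_i$, every run reaches stage $i$ with work at most $N_i$. This is trivial for $i=0$. Assume it for $i$. Below, $C$ denotes constants that may depend on $i$, $W$, $\sigma$, and the parameters, but not on $n$, on the run, or on the integer $T$.

Suppose that iterations $0,\dots,2T$ of stage $i$ all succeed, and let $\lambda_{[j]}$ be the multiplier used at iteration $j$. By (7.2) and $\beta_\omega>\beta_\eta$, we have $\|\lambda_{[2T+1]}\|\le C\eta_{[T]}$. Also $\|\lambda_{[j+1]}-\lambda_{[j]}\|\le\eta_{[j]}/\mu_i$ for $j\le2T$. Summing backwards, we obtain

$$\|\lambda_{[j]}\|\le C\eta_{[j]}\qquad(0\le j\le T+1).$$

For $1\le j\le T$, the outer iterate preceding iteration $j$ has $\|z\|\le\|\lambda_{[j]}\|+\omega_{[j-1]}$ and $\|c\|\le\eta_{[j-1]}$. So (7.3) gives $D\le C\eta_{[j]}^2$ at iteration $j$. By (MF2), the total work up to the end of iteration $T$ is at most

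$$N(T)=N_i+\left\lceil C\eta_{[T]}^{2-2q}\right\rceil.$$

At that point, $\|r(y)\|\le\|\lambda_{[T+1]}\|+\omega_{[T]}+\eta_{[T]}\le C\eta_{[T]}$. If $n>N(T)$, then (7.4) implies

$$1\le C\eta_{[T]}\,(N(T)+1)^{\sigma+1/2}.$$

By the choice of $\sigma$, the right-hand side tends to zero as $T\to\infty$. Fix $T$ so that it is less than one, and take $n_{i+1}>\max(n_i,N(T))$. For $n\ge n_{i+1}$, stage $i$ must end within $2T+1$ iterations. By (MF2) and (7.3), their work is bounded independently of $n$ and of the run. This defines $N_{i+1}$ and completes the induction. Take $n_0=n_M$. □

## 8. Further comments.

The obstruction is not confined to tolerances fixed in advance. Let $\varepsilon_k$ be the Kuhn–Tucker residual $|c(x^{(k-1)})|+\|\nabla L(x^{(k-1)},\lambda^{(k)})\|$ for (5.1), and set $\omega^{(k)}=\varepsilon_k^q$. For $q>1$ this is a rule of the kind that gives local linear convergence under second-order sufficiency (Fernández and Solodov (2012)).

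Now take any $q\in(1,2)$, a large $p$, and the solver and rational data of Theorem 5.3 with $\nu=0$. The iterates never have $y=y^*$. Lemma 5.1 then shows that, with first-order updates and a fixed $\mu$, the residual cannot converge Q-linearly. Any such method that reduces $\mu$ when the residual fails to fall by a fixed factor will therefore do so infinitely often.

The lower bounds have limits. Sections 5 and 7 do not cover inner solvers that factorize the Hessian or use general preconditioners. The order $\kappa^{-5/12}$ is a worst case over all iterates allowed by (3.2), and a particular solver may do better. Theorem 7.1 gives no useful rate in $n$, and it leaves open whether some solver of its class succeeds when $\frac32\le\beta_\omega/\beta_\eta<2$.

All three effects disappear if the suggested parameters are changed in one place, either to $\beta_\omega=1.8$ or to $\beta_\eta=0.5$. By Corollary 5.4, no smaller change in either exponent alone gives the guarantee of Theorem 4.3. Either change asks for more accurate subproblem solutions at a given level of feasibility, and we make no claim that it reduces the total computing time.
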